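\documentclass{llncs}

\def\Z{{\rm \mathbf{Z}}}
\def\R{{\rm \mathbf{R}}}
\def\N{{\rm \mathbf{N}}}

\begin{document}

\pagestyle{empty}

\mainmatter
\title{A short proof of the discrete Farkas lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the discrete Farkas lemma}
\institute{}

\maketitle

\begin{abstract}
For $A\in\N^{m\times n}$ and $b\in\N^m$, Lasserre's discrete Farkas lemma says
that $Ax=b$ is solvable in $\N^n$ exactly when $z^b-1$ is a combination of the
binomials $z^{A_j}-1$ whose polynomial weights have nonnegative real
coefficients. Earlier proofs rely on a complex integral or on total
unimodularity. We prove the harder implication in one step, by adding up, on
both sides of the identity, the coefficients of the monomials $z^u$ for which
$Ax=u$ is solvable. We also obtain the degree bounds and the version for data
of arbitrary sign.
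\end{abstract}

\section{Introduction}

Fix an integer matrix $A$ with columns $A_1,\ldots,A_n\in\Z^m$, and a vector
$b\in\Z^m$. This note is about certificates for the feasibility of
\begin{equation}
\label{system}
Ax\,=\,b,\qquad x\in\N^n.
\end{equation}
For nonnegative $A$ and $b$, the {\it discrete Farkas lemma} of Lasserre in
\cite{farkas} asserts that (\ref{system}) is feasible if and only if
\begin{equation}
\label{cert}
z^b-1\,=\,\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1)
\end{equation}
holds with weights $Q_j\in\R[z_1,\ldots,z_m]$ having {\it nonnegative}
coefficients. It also bounds the degree of the weights, so that feasibility can
be decided by a linear program. A solution of (\ref{system}) yields
(\ref{cert}) by a telescoping sum. The substance of the lemma is the converse,
where {\it real} weights must imply the existence of an {\it integral} solution.
\vspace{0.2cm}

{\bf Contribution}.
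We know of two earlier proofs of this converse. Lasserre in \cite{farkas}
computes the generating function of the number $f(b)$ of solutions of
(\ref{system}) and inverts it by an $m$-fold contour integral. He then inserts
(\ref{cert}) and interprets each resulting integral as the number of solutions
of another system. The second, shorter proof is given by Lasserre and Zeron in
\cite[Theorem 4]{laszeron}, who attribute it in essence to earlier work of
Lasserre. They write (\ref{cert}) as a finite linear system in the coefficients
of the $Q_j$'s (see also \cite{hull}), whose matrix is a network matrix and
hence totally unimodular. The integrality theorem for such matrices (Hoffman and
Kruskal in \cite{hk}) replaces the real weights by integral ones, and
differentiating (\ref{cert}) at $z=(1,\ldots,1)$ then produces a solution.

We show that one needs neither to count solutions nor to make the weights
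integral. Our proof of the converse (Proposition \ref{prop}) is a single
inequality, and it quotes no other result. It makes no assumption on the signs
of $A$ and $b$, on the degrees of the weights, or on the boundedness of the
solution set. With the telescoping sum, which we keep from \cite{farkas}, it
gives both theorems of \cite{farkas}, degree bounds included.
\vspace{0.2cm}

{\bf Methodology}.
We apply to (\ref{cert}) the linear functional that sends $z^u$ to $1$ when
$Ax=u$ is solvable in $\N^n$, and to $0$ otherwise. Multiplying a monomial by
$z^{A_j}$ cannot decrease its value, so the value of $z^b$ is at least that of
the constant $1$.

This device is familiar in other settings. In network terms, it is the cut
formed by all vertices reachable from the source, as used by Ford and Fulkerson
in \cite{ff}. The indicator of the feasible right-hand sides, shifted by a
constant, also serves as a superadditive certificate of infeasibility; see
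Ajayi, Suriyanarayana and Schaefer in \cite[Proposition 5]{ajayi}, who build on
Dehghanian and Schaefer in \cite{dehghanian}. Our contribution is the
observation that, applied directly to (\ref{cert}), it replaces both the
integral and the integrality theorem.

\section{Notation and preliminary results}

Throughout, $\N=\{0,1,2,\ldots\}$, a prime denotes transposition, and
inequalities between vectors are meant entrywise. For $u\in\Z^m$ put
$z^u:=z_1^{u_1}\cdots z_m^{u_m}$, and for $u\in\N^m$ put
$|u|:=u_1+\cdots+u_m$. A {\it Laurent polynomial} is a finite sum
$p=\sum_{u\in\Z^m}p_uz^u$ with real coefficients $p_u$. Polynomials are the
special case where only exponents $u\in\N^m$ occur. Degree means total degree,
and the zero polynomial has degree $-\infty$.

\subsection{Preliminary result}

\begin{proposition}
\label{prop}
Let $A\in\Z^{m\times n}$ and $b\in\Z^m$. If (\ref{cert}) holds for Laurent
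polynomials $Q_j=\sum_uQ_{ju}z^u$ with all $Q_{ju}\geq0$, then $b=Ax$ for some
$x\in\N^n$.
\end{proposition}
\begin{proof}
Put $S:=\{Ax\,|\,x\in\N^n\}$, and define a linear functional on Laurent
polynomials by $L(p):=\sum_{u\in S}p_u$. Thus $L(z^u)$ is $1$ for $u\in S$ and
$0$ for $u\notin S$. Since $0\in S$, we have $L(1)=1$. Since $u\in S$ implies
$u+A_j\in S$, we have $L(z^{u+A_j})\geq L(z^u)$ for all $u$ and $j$. Applying
$L$ to (\ref{cert}) gives
\begin{equation}
\label{key}
L(z^b)-1\,=\,\sum_{j=1}^n\sum_{u}Q_{ju}\left[L(z^{u+A_j})-L(z^u)\right]\,\geq\,0.
\end{equation}
Hence $L(z^b)\neq0$, that is, $b\in S$.\qed
\end{proof}

\section{Main result}

As in \cite{farkas}, nonnegative data are treated first, and data of arbitrary
sign afterwards.

\subsection{The case $A\in\N^{m\times n}$}

\begin{theorem}[Lasserre]
\label{main}
For $A\in\N^{m\times n}$ and $b\in\N^m$, the following are equivalent:

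{\rm (i)} There is an $x\in\N^n$ with $Ax=b$.

{\rm (ii)} There are polynomials $Q_1,\ldots,Q_n\in\R[z_1,\ldots,z_m]$ with
nonnegative coefficients that satisfy (\ref{cert}).

When these hold, the $Q_j$'s can be taken with coefficients in $\{0,1\}$ and of
degree at most
\begin{equation}
\label{bstar}
b^*\,:=\,|b|-\min_k|A_k|.
\end{equation}
\end{theorem}
The proof is in \S\ref{proofs}.

\subsection{Discussion}

Nothing in this subsection is used in the proofs.

(a) A zero column of $A$ contributes nothing to (\ref{cert}), so its weight is
arbitrary. The remaining weights obey the bound (\ref{bstar}) in {\it every}
representation as in (ii). To see this, discard the indices with $A_j=0$ or
$Q_j=0$, and if any are left, let $d$ be the largest of the numbers
$\deg Q_j+|A_j|$. Each $Q_j$ has degree less than $d$. So the terms of degree
$d$ on the right of (\ref{cert}) are those of $\sum_jQ_jz^{A_j}$, and they
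cannot cancel, as their coefficients are nonnegative. Hence $d\leq|b|$, and
$\deg Q_j\leq|b|-|A_j|\leq b^*$.

(b) The contour integral in \cite{farkas} can also be viewed as a linear
functional, namely $z^u\mapsto f(u)$, whereas $L(z^u)=\min\{1,f(u)\}$.
Inequality (\ref{key}) shows that no formula for the functional is needed. It
is enough that it be positive at $u=0$, zero for $u\notin S$, and nondecreasing
under $u\mapsto u+A_j$. Unlike $f$, the functional $L$ is always finite, which
is why no compactness hypothesis appears.

(c) In the network of \cite{laszeron}, the coefficient $Q_{ju}$ is a flow on
the arc from $u$ to $u+A_j$, and (\ref{cert}) says that one unit of flow goes
from $0$ to $b$. No arc leaves $S$, so $b$ must lie in $S$. In other words, for
$b\notin S$ the indicator of $S$ is a dual vector certifying that the flow
problem is infeasible. The dual of the linear program attached to (\ref{cert})
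is related to superadditive functions by Lasserre in \cite{super}.

\subsection{The general case}

Now let $A\in\Z^{m\times n}$, $b\in\Z^m$ and
$\Omega:=\{x\in\R^n\,|\,Ax=b,\ x\geq0\}$. Lasserre in \cite{farkas} removes the
negative exponents by means of one more variable $y$ and the monomial
\[w\,:=\,z_1\cdots z_m\,y.\]
Take $\alpha\in\N^n$ and $\beta\in\N$ with
\begin{equation}
\label{shift}
A_{ij}+\alpha_j\geq0\ \mbox{ and }\ b_i+\beta\geq0\ \mbox{ for all }i,j;
\qquad\alpha'x\leq\beta\ \mbox{ for all }x\in\Omega.
\end{equation}
Such a choice is possible whenever $\Omega$ is compact, which is the setting of
\cite{farkas}. By (\ref{shift}), $z^{A_j}w^{\alpha_j}$ and $z^bw^\beta$ are
monomials of $\R[z_1,\ldots,z_m,y]$.

\begin{theorem}[Lasserre]
\label{general}
For $A\in\Z^{m\times n}$, $b\in\Z^m$ and $\alpha,\beta$ as in (\ref{shift}),
the following are equivalent:

{\rm (i)} There is an $x\in\N^n$ with $Ax=b$.

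{\rm (ii)} There are polynomials $Q_0,\ldots,Q_n\in\R[z_1,\ldots,z_m,y]$ with
nonnegative coefficients such that
\begin{equation}
\label{cert2}
z^bw^\beta-1\,=\,Q_0(z,y)\,(w-1)+\sum_{j=1}^nQ_j(z,y)\,(z^{A_j}w^{\alpha_j}-1).
\end{equation}

When these hold, the $Q_j$'s can be taken of degree at most
\[(m+1)\beta+\sum_{i=1}^mb_i-
\min\left\{m+1,\ \min_k\left[(m+1)\alpha_k+\sum_{i=1}^mA_{ik}\right]\right\}.\]
\end{theorem}
\begin{proof}
(ii) $\Rightarrow$ (i). Substitute $y:=(z_1\cdots z_m)^{-1}$, so that $w=1$.
Then (\ref{cert2}) becomes (\ref{cert}), with weights that are Laurent
polynomials with nonnegative coefficients, and Proposition \ref{prop} applies.

(i) $\Rightarrow$ (ii). Let $x\in\N^n$ satisfy $Ax=b$. Then
$x_0:=\beta-\alpha'x\in\N$ by (\ref{shift}), and
\[z^bw^\beta\,=\,w^{x_0}\prod_{j=1}^n(z^{A_j}w^{\alpha_j})^{x_j}.\]
So statement (i) of Theorem \ref{main} holds, in the $m+1$ variables $(z,y)$,
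for the matrix whose columns are the exponent vectors of $w$ and of the
$z^{A_j}w^{\alpha_j}$, with the exponent vector of $z^bw^\beta$ as right-hand
side. That theorem yields (\ref{cert2}). Since $\deg w=m+1$, the bound
(\ref{bstar}) becomes the one stated.\qed
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{proofs}

\begin{proof}
(ii) $\Rightarrow$ (i). This is a special case of Proposition \ref{prop}.

(i) $\Rightarrow$ (ii). We use the telescoping sum of \cite{farkas}. By (i), we
can write $b=A_{j_1}+\cdots+A_{j_r}$ as a sum of $r\geq0$ nonzero columns, with
repetitions allowed. Put $u_0:=0$ and $u_t:=u_{t-1}+A_{j_t}$, so that $u_r=b$.
Then
\[z^b-1\,=\,\sum_{t=1}^r(z^{u_t}-z^{u_{t-1}})\,=\,
\sum_{t=1}^rz^{u_{t-1}}(z^{A_{j_t}}-1),\]
which is (\ref{cert}) with $Q_j:=\sum_{t:\,j_t=j}z^{u_{t-1}}$. As $|u_t|$
increases strictly with $t$, the $u_t$'s are distinct, so every coefficient of
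$Q_j$ is $0$ or $1$. The degree bound holds because
$|u_{t-1}|=|u_t|-|A_{j_t}|\leq|b|-|A_{j_t}|\leq b^*$.\qed
\end{proof}

\end{document}
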